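# Optimal Decentralized Learning in Dynamic Matching Markets without a Global Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic matching market, players enter and leave without notice, no clock is shared, and both sides learn their preferences from noisy rewards. For $K$ arms, horizon $T$ and minimum utility gap $\Delta$, Gao et al. (2026) proved a player-optimal stable regret of $O(KT^{1-1/K}(\log T)^{2/K}/\Delta^2)$. Chen et al. (2026) improved this to $O(T_{\rm stable}+K^4\log T/\Delta^2)$, where $T_{\rm stable}$ is the time of the last population change. We determine the optimal rate. Our algorithm, Call-and-Meet, has regret at most $2T_{\rm stable}+O(n\log T/\Delta^2)$, where $n\le K$ is the number of players who remain. It needs to know only $K$. The same bound holds for the expected number of rounds in which the market misses the player-optimal stable matching, and for this cost both terms are tight. The analysis also bounds the cost of each population change separately. In particular, $N$ arrivals at arbitrary times cost $O(N^2\log T/\Delta^2)$, with no $T_{\rm stable}$ term, and we prove that this too is tight. A second algorithm attains the rate $K\log T/\Delta^2$ while leaving the UCB arms of Gao et al. unchanged.

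## 1. Introduction

Stable matching (Gale & Shapley, 1962) is the standard model for markets in which both sides choose, such as hiring and school admission. When participants discover their preferences only by being matched, it becomes a bandit problem (Das & Kamenica, 2005; Liu et al., 2020). If all players start together and stay forever, decentralized algorithms reach the player-optimal stable matching (POSM) with logarithmic regret (Zhang et al., 2022; Kong & Li, 2023).

Gao et al. (2026) removed both assumptions. Their players come and go unannounced and have only local clocks. Their main theorem gives regret $O(KT^{1-1/K}(\log T)^{2/K}/\Delta^2)$ under two-sided learning, with the gap as an input and with terms independent of $T$, including $T_{\rm stable}$, suppressed. They conjectured that the exponent is nearly tight. Chen et al. (2026) disproved this with the bound $O(T_{\rm stable}+K^4\log T/\Delta^2)$, the best that we know of. Their lower bound is $\Omega(K\log T/\Delta^2)$, for a static market with $K$ players. This leaves a gap of $K^3$ and a basic question: *does a changing population without a shared clock make learning any more expensive in the long run?*

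Three obstacles stand in the way of an optimal algorithm. Deferred acceptance with $n$ players can make order $n^2$ comparisons, each requiring order $\log T/\Delta^2$ samples, so the samples must be collected in parallel. Sampling all arms equally is too slow when $n\ll K$. Finally, any coordination must survive a player appearing or vanishing halfway through it.

We first change only the players' algorithm, keeping the inputs and the UCB arms of Gao et al. The resulting algorithm, Walk-DA, replaces their factor $T^{1-1/K}(\log T)^{2/K}$ by $\log T$ and keeps the coefficient $K/\Delta^2$ (Theorem 4.1). This already closes the $K^3$ gap for large $T$ when the utility gap is known.

Our main result designs both sides, as both earlier papers do. Call-and-Meet achieves

$$2T_{\rm stable}+O\!\left(\frac{n\log T}{\Delta^2}\right)$$

at every horizon, with an absolute constant and without knowing $\Delta$, $n$, $T$ or $T_{\rm stable}$. This follows from a guarantee for each period between consecutive population changes (Theorem 5.1), which also applies to markets that never stabilize.

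Lower bounds complete the answer (Theorem 6.1). Once the population has settled, the worst-case learning cost has the same order as in a centralized static market. Staggered arrivals, however, have a price: $N$ players who start together cost $\Theta(N\log T/\Delta^2)$ mismatched rounds, whereas $N$ players who arrive over time cost $\Theta(N^2\log T/\Delta^2)$.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 describe the two algorithms, and Section 6 gives the lower bounds. Full proofs are in the appendices.

## 2. Related Work

**Decentralized Learning in Static Markets.** When arms know their preferences, Kong & Li (2023) and Zhang et al. (2022) obtain regret $O(K\log T/\Delta^2)$ by exploring and then running deferred acceptance. Kong et al. (2024) obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$. Sankararaman et al. (2021) prove a lower bound of order $N\log T/\Delta^2+K\log T/\Delta$, which Wang & Li (2024) match for serial dictatorships. The definition of the gap varies among these papers. We borrow the explore-then-match structure, and we use deliberate collisions to pass bits, as in Boursier & Perchet (2019) and Zhang et al. (2022).

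**Learning on Both Sides.** Zhang & Fang (2024), Pagare & Ghosh (2024) and Basu (2025) let the arms learn too. They assume a fixed population that starts simultaneously.

**Changing Populations.** Fan et al. (2025) study entry and exit in multi-player bandits, where arms have no preferences. Our model is that of Gao et al. (2026), and the walk in Section 4 comes from their wait-and-yield exploration.

The closest work is Chen et al. (2026). They use the mismatch cost, alternate deferred acceptance with ever longer replays of its output, wake other players by sweeping the arms, and set timers from earlier synchronization events. We use all of these ideas, as well as their counting function $N_g$. Their upper bounds write off all rounds up to $T_{\rm stable}$ and allow a recovery time at least linear in it.

Our new ingredients are a reset that synchronizes the players from any state in $O(K)$ rounds, and a joint sampling rule based on empirical ranks. These are related in spirit to distributed reset (Arora & Gouda, 1994) and to the rank-dependent allocation of Successive Rejects (Audibert et al., 2010).

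## 3. The Model

There are $K\ge2$ arms $a_0,\dots,a_{K-1}$, indexed modulo $K$, and $N$ players in total. The horizon is $T\ge2$. Player $p_i$ is active in rounds $[t_i^{in},t_i^{out})$. These times are fixed in advance and unknown to everyone, and each round has between $1$ and $K$ active players. A player knows $K$ and its own *age* $t-t_i^{in}+1$, but not $t$.

In each round, every active player proposes to one arm. An arm sees who its proposers are and, if there are any, accepts exactly one according to its algorithm. A player observes only whether it was accepted and its own reward.

Let $1=t_1<\dots<t_M=T_{\rm stable}$ be the rounds in which the active set changes, and put $t_{M+1}=T+1$. *Period* $j$ is $[t_j,t_{j+1})$. It has length $\tau_j$ and $n_j$ active players.

**Preferences and Utilities.** When $a_k$ accepts $p_i$, each receives a reward in $[0,1]$. Given the past and the current matching, these rewards have unknown means $\mu_{i,k}$ for the player and $\pi_{k,i}$ for the arm. Rejected players receive $0$. We write $N_{i,k}$ for the number of matches of the pair so far, and $\hat\mu_{i,k},\hat\pi_{k,i}$ for the empirical means, initially $0$. By the Azuma–Hoeffding inequality, for each pair, each side and each $v\ge1$,

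$$\Pr[\text{there are } v \text{ samples, and the mean of the first } v \text{ errs by more than }\epsilon]\le 2e^{-2v\epsilon^2}.\tag{1}$$

Preferences are strict. Let $\Delta_j$ be the minimum of all differences $|\mu_{i,k}-\mu_{i,k'}|$ and $|\pi_{k,i}-\pi_{k,i'}|$, with $k\ne k'$ and $i\neq i'$, over the players active in period $j$. The gap $\Delta_{\min}$ of Gao et al. is the same minimum over all $N$ players, and the gap of Chen et al. is $\Delta_M\ge\Delta_{\min}$. A player's $K$ means lie in $[0,1]$, so

$$K\le 2/\Delta_j\le 2/\Delta_{\min}.\tag{2}$$

**Stability and Regrets.** A matching is *stable* if it matches all active players and no player and arm prefer each other to their partners. An unmatched arm prefers any player. The POSM $m_t^*$ gives every player active in round $t$ its best stable partner. The regret of $p_i$ and the *mismatch cost* are

$$R_i(T)=\mathbb E\sum_{t\in[t_i^{in},\,t_i^{out})}\big(\mu_{i,m_t^*(i)}-X_i(t)\big),\qquad D(T)=\mathbb E\,\big|\{t\le T:\ m_t\ne m_t^*\}\big|,$$

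where $X_i(t)$ is the reward, $m_t$ is the realized matching, and $t_i^{out}\le T+1$. A round with $m_t=m_t^*$ contributes no expected regret, and any other round contributes at most $1$. Hence $R_i(T)\le D(T)$ for every player, and we state our upper bounds for $D(T)$.

## 4. Algorithm for Markets with UCB Arms

In this section the arms follow the rule of Gao et al. For a fixed $\delta_g\in(0,1)$, arm $a_k$ accepts a proposer maximizing $\min\{1,\hat\pi_{k,i}+\mathrm{Rad}_t(N_{i,k})\}$. Here $\mathrm{Rad}_t(0)=1$ and

$$\mathrm{Rad}_t(v)^2=\frac{1+v}{4v^2}\left(1+2\ln\frac{K\sqrt{1+v}}{\delta_t}\right),\qquad \delta_t=\frac{3\delta_g}{\pi^2K^2t^2}.$$

As in their algorithm, the players know $\Delta_{\min}$ and $\delta_g$.

### 4.1. Algorithm Overview

We use two elementary movements. A player *parks* if it stays at its arm after an acceptance and moves to the next arm after a rejection. It *walks* if it does the opposite.

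Put $\lambda=\lceil 5(17+\ln(1/\delta_g))/\Delta_{\min}^2\rceil$. A player's *epoch* $q\ge0$ consists of its ages in $[u,6u)$, where $u=6^q$. When an epoch ends, the player drops its current activity and starts the next epoch. Samples are never discarded.

**Algorithm 1: Walk-DA (player $p_i$, epoch $q$)**

1. **Park** at ages below $2u$, starting from the last arm proposed to (initially $a_0$).
2. **Wait** at the current arm until rejected, or until age $3u+\rho$. Here $\rho<u$ is the age at the player's latest pulse, or $0$ if there has been none.
3. **Walk** until accepted $K$ times in a row. The last of these rounds is the *pulse*. Walk $K$ more rounds, then place a *pointer* at the arm that would come next.
4. For the rest of the epoch, advance the pointer by one arm per round, regardless of feedback. Start with no arm crossed out. Cross out an arm if it rejects the player in a round when the pointer is at that arm.
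5. **Rotate:** propose to the pointer's arm for at least $2\lambda K$ rounds, and until every arm $a_k$ is crossed out or has $N_{i,k}\ge\lambda q$.
6. **Sit:** rank the arms once by empirical mean. Thereafter propose to the highest-ranked arm that is not crossed out ($a_0$ if there is none).

### 4.2. Regret Analysis

**Theorem 4.1.** *Under Walk-DA with UCB arms, every player satisfies*

$$R_i(T)\le D(T)=O\!\left(T_{\rm stable}+\frac{K}{\Delta_{\min}^2}\Big(\log T+\log^2\frac{2}{\Delta_{\min}}\Big)\right),$$

*where the constant depends only on $\delta_g$.*

Appendix A contains the proof. Once $u\ge2T_{\rm stable}$, all ages agree to within $u/2$, so the players are roughly aligned. A pulse tightens this alignment to $2K$ rounds and leaves the pointers distinct. A rejection at a player's own pointer must then be caused by a sitting player, whom the arm has already learned. It is therefore a valid step of deferred acceptance.

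## 5. Algorithm for Optimal Two-sided Learning

We now replace $K$ by the number of active players, drop the knowledge of the gap, and treat each period separately.

### 5.1. Algorithm Overview

The algorithm uses a *timer function* $g:\mathbb N\to\mathbb N$ with $g(1)=1$ and $0\le g(x+1)-g(x)\le1$. The default is $g(x)=x$.

When $p_i$ has age $\alpha$, its interval for $a_k$ and the interval of $a_k$ for $p_i$ are centered at $\hat\mu_{i,k}$ and $\hat\pi_{k,i}$, respectively. Both have radius

$$\sqrt{2\ln(K\alpha)/N_{i,k}},$$

which is infinite if $N_{i,k}=0$. Samples are never discarded. The arm can compute $\alpha$, because every player will first propose to $a_k$ at age $k+1$. Thus neither side uses the global time.

**Acceptance.** A proposer is *fresh* at an arm if it did not propose to that arm in the preceding round.

**Algorithm 2: Call-and-Meet (arm).** Apply the first rule that is possible.

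- **(A1)** Accept a fresh proposer.
- **(A2)** Accept a proposer whose interval lies strictly above those of all other proposers.
- **(A3)** Accept the least recently accepted proposer, with those never accepted coming first.

**Synchronization.** A player *tours* if it proposes to $a_0,a_1,a_2,\dots$ cyclically, regardless of feedback. By (A1), a tour briefly displaces every stationary player.

**Algorithm 3: Call-and-Meet (player).** From the round of entry, repeat the following.

1. **Call:** tour for $17K$ rounds.
2. **Wait:** park, starting at $a_0$, until accepted $2K$ times in a row in this mode. The current arm becomes the player's *home*.
3. **Session:** run Algorithm 4. Stop when it finishes, when the player is rejected in a watch block (defined below), or after $2K+g(\alpha)$ rounds, whichever comes first. Here $\alpha$ is the age at which the session began.

**Steps and Signals.** A session is a sequence of *steps*, each made of six blocks of $2K$ rounds. In blocks 1–3 the player proposes to its home, and block 2 is the *watch block*. In blocks 4–6 it performs the step's action, and block 5 is the *reading block*. To *signal* is to tour as the action. To *listen* is to stay at home, and a listener *hears* a signal if it is rejected in its reading block.

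**Algorithm 4: Session**

1. **Count** ($K$ steps). In step $k=0,\dots,K-1$, signal if the home is $a_k$ and listen otherwise. Let $\hat n$ be one plus the number of steps in which a signal is heard.
2. **Trial** ($\hat n^2$ steps). At the start, list the arms by decreasing empirical mean. The player is *confident* if each of the first $\hat n$ arms has its interval strictly above those of all later arms. Begin at the top of the list. The action in each step is to propose to the current arm. If rejected throughout the reading block, move one place down, but never beyond place $\hat n$.
3. **Vote** (one step). Signal if not confident, or if rejected at least once in the reading block of the last trial step. Otherwise listen. The vote *passes* if the player neither signals nor hears a signal.
4. If the vote passes, make the arm of the last trial step the new home, and stay there in all further steps.
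5. Otherwise **sample** for $\hat nK$ steps and finish. In each round of blocks 4–6, draw an arm at random. The arm of current empirical rank $r$ has probability proportional to

$$\max\{r,\hat n\}^{-3/2}.\tag{3}$$

### 5.2. Regret Analysis

Let $x_1=1$ and $x_{h+1}=x_h+g(x_h)$, and put $N_g(\tau)=|\{h:x_h\le\tau\}|$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, under Call-and-Meet, the expected number of mismatched rounds in any period $j$ is at most*

$$C\left(\frac{n_j\log T}{\Delta_j^2}+n_jK^2N_g(\tau_j)\right)+g(t_j)\cdot\mathbf 1\{\text{no player enters in round }t_j\}.$$

Appendix B contains the proof, which has three parts. First, one call brings all players into nearly simultaneous sessions, whatever they were doing before. Second, if anyone lacks information then everyone samples, so their needs are met in parallel. Third, the exponent in (3) lies between $1$ and $2$. Because it exceeds $1$, the top $n$ arms receive a constant share of the proposals. Because it is below $2$, an underestimated arm regains its place quickly.

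**Corollary 5.2.** *Call-and-Meet has the following guarantees.*

*(a) With $g(x)=x$, every player satisfies*

$$R_i(T)\le D(T)\le 2T_{\rm stable}+O\!\left(\frac{n_M\log T}{\Delta_M^2}\right).$$

*(b) With $g(x)=x$ and no departures, $D(T)=O(N^2\log T/\Delta_{\min}^2)$ for all arrival times.*

*(c) Suppose that the population changes forever, with $M=O(T^\gamma)$ for some $0\le\gamma<1$, with $K$ fixed and with $\inf_j\Delta_j>0$. Then $g(x)=\lceil x^\beta\rceil$ gives $D(T)=o(T)$ for every $0<\beta<1-\gamma$.*

*Proof.* For $g(x)=x$ we have $N_g(\tau)\le1+\log_2\tau$, so by (2) the first term of Theorem 5.1 absorbs the second. For (a), charge every round before $t_M$ and apply the theorem to the last period. For (b), sum over the at most $N$ periods. For (c), we have $N_g(\tau)=O(\tau^{1-\beta})$, and concavity gives $D(T)=O(M\log T+M^\beta T^{1-\beta}+MT^\beta)$. ∎

Part (c) addresses the question of Gao et al. about arrivals and departures that slow down but never stop.

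## 6. Lower Bounds

The following bounds hold even for a centralized algorithm that controls both sides, sees all rewards, and knows $T$, $\Delta$ and the arrival times.

**Theorem 6.1.** *Fix any algorithm and any $0<\Delta\le1/(8K)$. There are Bernoulli instances with $\Delta_{\min}\ge\Delta$ and the following properties.*

*(a) For each $2\le n\le K$ and each $T$, some static market with $n$ players has*

$$\max_iR_i(T)\ge\min\left\{\frac{\Delta\sqrt T}{8},\ \frac{(n-1)\ln T}{88\Delta^2}\right\}.$$

*(b) For each $1\le J\le K/2$ and each $T=J\tau$, some market in which two players enter every $\tau$ rounds and nobody leaves has*

$$D(T)\ge\min\left\{\frac{\sqrt\tau}{8},\ \frac{J^2\ln\tau}{88\Delta^2}\right\}.$$

Appendix C contains the proof. Part (a) adapts the construction of Sankararaman et al. (2021), as does Claim 1 of Chen et al. (2026). Part (b) is new to our knowledge. With $N=2J$, it shows that Corollary 5.2(b) is tight.

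A mismatch cost of order $T_{\rm stable}$ is also necessary, as Chen et al. observed. For example, replace a single player in every round up to $T_{\rm stable}$ by a new one whose favorite arm is uniformly random. Each of these rounds is mismatched with probability at least $1/2$.

Now consider the markets that stabilize by round $T_{\rm stable}$ with at most $n$ players and $\Delta_M\ge\Delta$. For $n\ge2$, $\Delta\le1/(8K)$ and large $T$, their minimax mismatch cost is therefore

$$\Theta\!\left(T_{\rm stable}+\frac{n\log T}{\Delta^2}\right).$$

## 7. Conclusion and Future Directions

Unannounced population changes and the absence of a global clock leave the worst-case long-run learning rate unchanged, up to a constant factor. Their effect is an additive cost for each change.

**Future Directions.** Rule (A1) occasionally makes an arm accept a player it knows to be worse. Walk-DA needs no such cooperation, but it uses the gap and pays $K$ in place of $n$. It is open whether the factor $n$ is attainable with UCB arms. We also do not claim that the coefficient $n_jK^2$ is optimal for slowly growing $g$. Finally, like both earlier papers, we take the gap over all pairs. Bounds that depend only on the comparisons determining the POSM would be of interest.

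## A. Proof of Theorem 4.1

We begin with two standard facts about a fixed population, both of which are used again in Appendix B. The first is a parallel form of linear probing (Konheim & Weiss, 1966).

**Lemma A.1 (Parking).** *Suppose that all players park, or all players walk, for $K$ consecutive rounds. Under any acceptance rule, they propose to distinct arms in the last of these rounds.*

*Proof.* Under parking, an occupied arm stays occupied. After the first round, a collision at $a_k$ requires a collision at $a_{k-1}$ one round earlier, since only one player stays at $a_k$. A collision in round $K$ therefore implies that all $K$ arms are occupied, one of them twice. This needs $K+1$ players.

Walking becomes parking in the reverse direction when we subtract the round number from every arm index. ∎

The second is the argument of Gale & Shapley (1962). Call $p_i$ a *suitor* of $a_k$ if $a_k$ is its truly best arm among those it has not crossed out.

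**Lemma A.2 (Deferred Acceptance).** *Start with nothing crossed out. Suppose that $p_i$ crosses out $a_k$ only when $a_k$ has a suitor whom it prefers to $p_i$. Then nobody crosses out its POSM partner. Whenever the players are suitors of distinct arms, these arms form the POSM.*

*Proof.* Consider the first time that some $p_i$ crosses out its POSM partner $a_k$. The preferred suitor has not yet crossed out its own partner, so it prefers $a_k$ to that partner. It blocks the POSM together with $a_k$, a contradiction.

The best suitor of an arm cannot cross that arm out. So once $p_i$ crosses out $a_k$, that arm always has a suitor better than $p_i$. If the suitors form a matching, it is therefore stable. It gives every player at least its POSM partner, so it is the POSM. ∎

Write $\Delta=\Delta_{\min}$. By (2), $\lambda\ge K^2+6$. Call epoch $q$ *regular* if $q\ge2$ and

$$u=6^q\ge\max\{2T_{\rm stable},\,K\lambda q^2\}.$$

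The regular epochs are all $q\ge q_0$, for some $q_0$ with

$$6^{q_0}=O\big(T_{\rm stable}+K\Delta^{-2}\log^2(2/\Delta)\big).\tag{4}$$

All round numbers below are global, and all players belong to the final population.

**Lemma A.3 (Synchronization).** *In a regular epoch, the first pulse occurs in a round $s\le4.5u+2K$. All players pulse in $[s,s+2K)$, their pointers are always distinct, and every pair gains at least $2\lambda$ samples. If $q>q_0$, then $s$ is at most $4K$ rounds after the first player starts walking.*

*Proof.* Every age lags the round number by less than $u/2$. So all players park throughout $[1.5u,2u)$ and reach distinct arms by Lemma A.1. They are all waiting by round $2.5u$, and nobody is rejected until the first deadline in line 2. These deadlines fall in $[3u,4.5u)$.

Once everyone walks, Lemma A.1 gives a pulse within $2K$ rounds. This bounds $s$.

In rounds $s-K+1,\dots,s$, a player who pulses first is accepted by all $K$ arms. Every waiting player is thus rejected, and everyone walks in rounds $s+1,\dots,s+K$. By Lemma A.1, round $s+K$ has no collision. From then on all players advance together until someone sits, which takes at least $2\lambda K$ further rounds. This proves the claims about pulses, pointers and samples.

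If $q>q_0$, each player's deadline is $3u$ rounds after its pulse in the regular epoch $q-1$. The deadlines therefore differ by less than $2K$, which gives the last claim. ∎

Let $\mathcal G_q$ be the event that, for every pair, both sides and every $v\le6u$, the mean of the first $v$ samples errs by at most $\mathrm{Rad}_u(v)$. By (1), each condition fails with probability at most $2\delta_u/(K\sqrt v)$. Hence

$$\Pr[\neg\mathcal G_q]\le8K\sqrt{6u}\,\delta_u=O(u^{-3/2}).\tag{5}$$

For $u\le t<6u$ and $\lambda q\le v\le6u$, using $K\le u$, we have

$$\mathrm{Rad}_u(v)^2\le\mathrm{Rad}_t(v)^2\le\frac{\frac12+\ln(314u^{5.5}/\delta_g)}{v}\le\frac{q(17+\ln(1/\delta_g))}{v}<\frac{\Delta^2}{4}.\tag{6}$$

**Lemma A.4 (Convergence).** *On $\mathcal G_q$, in a regular epoch, the players reach the POSM within $(K^2+1)K$ rounds after the last of them sits. This happens by round $5.5u$, and they stay there until someone walks in epoch $q+1$.*

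*Proof.* Each lap of rotation either samples or crosses out every arm. Everyone therefore sits by round $s+3K+K\lambda q$. Adding $(K^2+1)K$ gives at most $4.5u+K\lambda(q+1)\le5.5u$, so (6) applies throughout.

A sitting player has at least $\lambda q$ samples of every arm it has not crossed out. By (6), it is a suitor of the arm $a_k$ to which it proposes. If this player is $p_j$, its UCB index at $a_k$ is below $\pi_{k,j}+\Delta$, while every proposer's index is at least its true mean. So whenever an arm accepts a sitting player, that player is its best proposer.

Suppose that $p_i$ crosses out $a_k$. The pointers are distinct, so every other proposer at $a_k$ in that round is sitting. The accepted player is therefore a suitor preferred to $p_i$, and Lemma A.2 applies.

Once everyone sits, two players cannot share an arm for $K$ rounds without a crossing-out, because the worse one is rejected when its pointer passes. There are at most $K^2$ crossings-out. The arms thus become distinct within $(K^2+1)K$ rounds, and they form the POSM. Nobody is rejected after that, so nobody moves while sitting, parking or waiting. ∎

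**Combining the lemmas.** Charge all rounds before $6^{q_0+1}$ in full. For $q>q_0$, consider the rounds $[u,6u)$.

On $\mathcal G_{q-1}\cap\mathcal G_q$, Lemmas A.3 and A.4 bound the mismatches in these rounds by $O(K^3)=O(K\lambda)$ plus the length of the longest rotation. There are two cases.

- If $q<2q_0$, a rotation lasts at most $2K\lambda q_0$ rounds. These epochs cost $O(K\lambda q_0^2)=O(6^{q_0})$ in total.
- If $q\ge2q_0$, every pair starts the epoch with at least $2\lambda(q-q_0)\ge\lambda q$ samples. A rotation then lasts $2\lambda K$ rounds, so these epochs cost $O(K\lambda\log T)$ in total.

By (5), failures of the good events add $\sum_qO(6^{-q/2})=O(1)$ in expectation. Together with (4), this proves Theorem 4.1. ∎

## B. Proof of Theorem 5.1

Fix a period $j$, and write $n=n_j$, $\Delta=\Delta_j$ and $\tau=\tau_j$. All statements concern the players of this period and apply until it ends. We assume nothing about their modes or samples at its start. We may take $T\ge K$, since otherwise (2) makes the theorem trivial.

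### B.1. Synchronization Analysis

**Lemma B.1.** *If one player tours during $K+1$ consecutive rounds while another proposes to a single arm, then the second player is rejected in one of these rounds.*

*Proof.* The touring player visits that arm in one of the last $K$ rounds. It is then fresh and the other player is not, so (A1) rejects the latter. ∎

**Lemma B.2 (Reset).** *If some player starts a call in round $s$, then there is a round $\sigma\in(s,s+35K)$ with the following properties. Everyone is waiting in round $\sigma-1$. Everyone starts a session in $[\sigma,\sigma+2K)$, the earliest in round $\sigma$. The homes of these sessions are distinct.*

*Proof.* By Lemma B.1, no waiting player is accepted in $K+1$ consecutive rounds that lie within one call. So no session starts in $[s+K+1,s+17K]$.

Any $14K$ consecutive rounds of a session contain a whole watch block. By Lemma B.1, every session in progress in round $s+K$ is therefore over before round $s_1=s+15K$. In round $s_1$, everyone is calling or waiting.

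Let $f$ be the last round of the calls in progress in round $s_1$, so $s+17K-1\le f<s+32K$. Any $K+1$ consecutive rounds in $[s,f]$ lie within the original call or within the call that ends at $f$. Hence no session starts in $[s_1,f+1]$. A new call must follow a session, so no call starts in $(s_1,f+1]$ either.

Thus everyone is waiting in round $f+1$, and enters that round with at most $K$ consecutive acceptances. Everyone therefore parks in rounds $f+1,\dots,f+K$. By Lemma A.1, their arms are distinct in round $f+K$.

Accepted waiting players stay put, and a session always begins with $2K$ rounds at home. So nobody is rejected in $[f+K,f+3K]$. Every player starts a session in $[f+K+1,f+3K]$, with these distinct arms as homes. Let $\sigma$ be the earliest start. ∎

**Lemma B.3 (First Call).** *If a player enters in round $t_j$, then a call starts in that round. Otherwise a call starts in $[t_j,\ t_j+g(t_j)+42K]$.*

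*Proof.* The first claim is line 1 of Algorithm 3. For the second, suppose that during $[t_j,t_j+20K]$ no call starts and nobody is in a session. Then everyone waits from round $t_j+17K$ on. By Lemma A.1, a session starts within $3K$ more rounds, a contradiction.

So either a call starts in this interval, or some player is in a session that it began at an age $\alpha\le t_j+20K$. That session lasts at most $2K+g(\alpha)\le22K+g(t_j)$ rounds and is followed by a call. ∎

A *meeting* runs from the round $\sigma$ of Lemma B.2 until just before the next call, or until the period ends. After its first call, the period consists of meetings and of gaps of at most $35K$ rounds.

A round of a meeting is *joint* if all players draw from (3) in it. It is *idle* if all players have completed a vote that passed.

**Lemma B.4 (Meetings).** *In a meeting, every completed count gives $\hat n=n$, and all completed votes agree. At most $50nK^2$ rounds are not idle. Unless the period ends first, the meeting is ended by a timer or by the completion of sampling. In the latter case it contains at least $4nK^2$ joint rounds.*

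*Proof.* Session starts differ by less than one block. So during a player's watch block, everyone is in blocks 1–3 of the same step. During its reading block, everyone is in blocks 4–6 of that step.

As long as homes are distinct, nobody is rejected in a watch block. By Lemma B.1, a listener also hears a signal exactly when someone signals. This proves the claims about the count and the vote.

Any two reading blocks of the same step overlap. So if two players share an arm in the last trial step, one of them signals in the vote. A passing vote therefore keeps the homes distinct, and no watch block ever ends the meeting.

There are at most $K+n^2+1+nK\le4nK$ steps of counting, trial, voting and sampling. This gives at most $48nK^2+2K$ rounds that are not idle. In each of the $nK$ sampling steps, the players' action blocks have more than $4K$ rounds in common. ∎

### B.2. Learning Analysis

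Call a trial *accurate* if the following two conditions hold.

- The first $n$ entries of every list are that player's $n$ best arms, in their true order.
- Whenever (A2) is applied during a reading block of the trial, it selects the arm's truly best proposer.

**Lemma B.5 (Trials).** *If a trial is accurate and the vote passes, then the new homes form the POSM. If a trial is accurate and (A3) is never used in its reading blocks, then nobody is rejected in its last reading block.*

*Proof.* During a player's reading block, every arm has a constant set of proposers. None of them is fresh, because session starts differ by at most $2K-1$ rounds.

If an arm used (A3) throughout the block, it would accept each of its at most $K$ proposers. So a player who is rejected throughout the block has lost at least once under (A2), to a truly better proposer. Regard such a rejection as a crossing-out.

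By stability, every arm that a player prefers to its POSM partner is matched, so this partner is among its $n$ best arms. Induction over the steps with Lemma A.2 now shows that every player is a suitor of its current arm, and that the limit at place $n$ never binds. A passing vote means that the last arms are distinct, so they form the POSM.

If (A3) is never used, every step with a shared arm makes some player move down. There are at most $n(n-1)$ such moves. So one of the $n^2$ steps has distinct arms, and so do all later steps. ∎

Put $\ell=2\ln(KT)$ and $A=64\ell/\Delta^2$. Let $\mathcal E$ be the event that, for every pair, both sides and every $v\le T$, the mean of the first $v$ samples errs by at most $\sqrt{\ell/v}$. By (1),

$$\Pr[\neg\mathcal E]\le4K^2T(KT)^{-4}\le1/T.$$

**Lemma B.6 (Sampling).** *There is $\Lambda=O(nA)$ such that the following holds with probability at least $1-2/T$. The event $\mathcal E$ occurs, and once the period has had $\Lambda$ joint rounds, every player's arm of true rank $r$ has at least $A$ samples if $r\le2n$, and at least $A/r^2$ samples if $r>2n$.*

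*Proof.* The weights in (3) sum to a number between $n^{-1/2}$ and $3n^{-1/2}$. So a player draws any given arm with probability at most $1/n$. For $s\ge n$, it draws an arm of empirical rank at most $4s$ with probability at least $\sqrt n/(24s^{3/2})$.

Given the past, the draws in a joint round are independent, and $(1-1/n)^{n-1}\ge1/e$. The player is therefore the sole proposer at such an arm with probability at least

$$\theta_s=\frac{\sqrt n}{24e\,s^{3/2}}.$$

*Stages.* Divide the joint rounds into consecutive stages with parameters $(s,B)$. First, for each $s\in\{n,2n,4n,\dots\}$ with $s<K$, in decreasing order, there is a stage with $B=A/s^2$. Then there is a final stage with $(s,B)=(n,A)$. A stage has $\lceil2B/\theta_s\rceil$ joint rounds. There are at most $K\le A$ stages, so their total length is

$$\Lambda\le K+\sum_{h\ge0}\frac{48eA}{n\,2^{h/2}}+48e\,nA=O(nA).$$

In stage $(s,B)$, call a joint round a *success* for $(i,k)$ if $p_i$ is the sole proposer at $a_k$, or if $p_i$ gives $a_k$ empirical rank greater than $4s$. Joint rounds that never take place count as successes.

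Whether a round is joint is determined by the past. So the successes stochastically dominate independent Bernoulli$(\theta_s)$ trials. By the Chernoff bound, there are fewer than $B$ successes with probability at most $e^{-B/4}$. By (2), $B\ge A/K^2\ge16\ell$. A union bound over pairs and stages shows that, outside an event of probability $K^3(KT)^{-8}\le1/T$, every pair has at least $B$ successes in every stage. Assume this and $\mathcal E$.

*Induction.* Fix a player. Let $I(s)$ be the statement that, for every $r$, its arm of true rank $r$ has at least $A/\max\{r,s\}^2$ samples.

We claim that if $2s\ge K$ or $I(2s)$ holds, then every arm of true rank at most $2s$ has empirical rank at most $4s$. The first case is trivial. In the second, the estimate of such an arm errs by at most $s\Delta/4$. The estimate of an arm of true rank $r'>4s$ errs by at most $r'\Delta/8$. Their true means differ by at least

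$$(r'-2s)\Delta>r'\Delta/2>s\Delta/4+r'\Delta/8,$$

so the two arms are ordered correctly. This proves the claim.

Under either condition, then, the successes of these arms in stage $(s,B)$ are actual samples, and each of them gains at least $B$. For $B=A/s^2$ this gives $I(s)$, because any arms of rank above $2s$ are covered by $I(2s)$.

The first stage has $2s\ge K$, so the induction starts. If $n<K$, it reaches $I(n)$, which implies $I(2n)$ and the bound for $r>2n$. If $n=K$, the final stage is the only one. In both cases, the final stage gives $A$ samples to every arm of rank at most $2n$. ∎

**Lemma B.7.** *On the event of Lemma B.6, at most $1+\Lambda/(4nK^2)$ meetings are ended by the completion of sampling.*

*Proof.* By Lemma B.4, it suffices to show that no vote fails in a meeting that starts after $\Lambda$ joint rounds.

Every interval has radius at most $\sqrt{\ell/N_{i,k}}$. Consider a pair in which the player gives the arm true rank $r$. Both intervals of this pair lie within $\Delta/4$ of their true means if $r\le2n$, and within $r\Delta/4$ otherwise.

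Compare one of a player's $n$ best arms with a worse arm of rank $r$. If $r\le2n$, their means differ by at least $\Delta$. If $r>2n$, they differ by at least $(r-n)\Delta>(r+1)\Delta/4$. In both cases the intervals are disjoint and correctly ordered. So every player is confident, and the first $n$ entries of its list are correct.

Every pair used in the trial has at least $A$ samples. The intervals of an arm's proposers are therefore disjoint and correctly ordered too. The trial is accurate, and its reading blocks never use (A3). By Lemma B.5, nobody signals in the vote. ∎

**Lemma B.8.** *The expected number of mismatched idle rounds in the period is less than $2$.*

*Proof.* Suppose that a meeting has a mismatched idle round. Its vote passed, so everyone was confident. By Lemma B.5, its trial was not accurate. Hence, in some round of that trial, an interval of some pair $(i,k)$ missed its true mean.

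Let $\alpha$ be the age of $p_i$ in that round. Its timer limits the meeting to at most $g(\alpha)\le\alpha$ idle rounds. Charge them to this interval at this age. Different meetings give different charges.

By (1) and a union bound over the sample count, a given interval misses its mean at age $\alpha$ with probability at most $2\alpha(K\alpha)^{-4}$. There are at most $2K^2$ intervals. The expected total charge is at most

$$2K^2\sum_{\alpha\ge1}\alpha\cdot2\alpha(K\alpha)^{-4}=\frac{4}{K^2}\cdot\frac{\pi^2}{6}<2.\qquad∎$$

### B.3. Combining the Lemmas

It remains to count the meetings ended by a timer. For a meeting that starts in round $\sigma$, put $x=\sigma-t_j+1\in[1,\tau]$. Every player begins its session at an age of at least $x$. If a timer ends this meeting, the next meeting has $x'\ge x+g(x)$. Since $g$ is nondecreasing, at most $N_g(\tau)$ meetings end in this way.

At most one meeting is cut off by the end of the period. On the event of Lemma B.6, the total number of meetings is therefore at most $N_g(\tau)+2+\Lambda/(4nK^2)$, by Lemma B.7.

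Each meeting has at most $50nK^2$ rounds that are not idle. Each gap has at most $35K$ rounds, and there is at most one more gap than there are meetings. Together they contribute

$$O\big(\Lambda+nK^2N_g(\tau)\big)=O\!\left(\frac{n\log T}{\Delta^2}+nK^2N_g(\tau)\right).$$

Failure of the event of Lemma B.6 adds at most $2$ in expectation, and so do the idle rounds, by Lemma B.8. By Lemma B.3, the rounds before the first call add nothing if a player enters in round $t_j$, and at most $g(t_j)+42K$ otherwise. This proves Theorem 5.1. ∎

## C. Proof of Theorem 6.1

Number the arms $1,\dots,K$. All rewards are independent Bernoulli variables.

We compare a base instance $\mathbb P$ with instances $\mathbb P'$ in which one mean is raised by $2\Delta$, to a value in $[1/4,3/4]$. The divergence per sample is at most $(2\Delta)^2/(3/16)\le22\Delta^2$.

Let $Z$ count the matches of the affected pair up to a fixed round. By the chain rule, the divergence between the histories up to that round is at most $22\Delta^2\,\mathbb EZ$. For every event $F$ determined by that history, the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) gives

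$$\mathbb P(F)+\mathbb P'(\neg F)\ge\tfrac12\exp(-22\Delta^2\,\mathbb EZ).\tag{7}$$

**Part (a).** All arms rank the players $p_1\succ\dots\succ p_n$. For $i<n$, set $\mu_{i,i}=\frac12+\Delta$ and $\mu_{i,n}=\frac12$. Set $\mu_{n,n}=\frac34$. The remaining means of each player and each arm are distinct multiples of $\Delta$ in $[0,\frac18]$.

The POSM gives every player its favorite arm. If $Z_i$ counts the matches of $p_i$ with arm $n$, then

$$R_n(T)\ge\tfrac12\sum_{i<n}\mathbb EZ_i.$$

In alternative $i<n$, raise $\mu_{i,n}$ to $\frac12+2\Delta$. Arm $n$ becomes the favorite arm and the POSM partner of $p_i$. Its regret is then at least $\Delta\,\mathbb E'[T-Z_i]$.

Let $B$ be the largest regret of any player in these instances. For $F=\{Z_i\ge T/2\}$, Markov's inequality bounds the left side of (7) by

$$\frac{4B}{T}+\frac{2B}{\Delta T}\le\frac{4B}{\Delta T}.$$

If $B\le\Delta\sqrt T/8$, this gives $\mathbb EZ_i\ge\ln T/(44\Delta^2)$ for every $i<n$. Hence $B\ge(n-1)\ln T/(88\Delta^2)$.

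**Part (b).** Players $x_j$ and $y_j$ enter in round $(j-1)\tau+1$, for $j=1,\dots,J$. Each $x_j$ ranks the arms $1\succ2\succ\dots\succ K$. Each $y_j$ ranks them in the same way, and all players' means are spaced $\Delta$ apart. With $w_j=\frac14+4j\Delta$, set

$$\pi_{k,x_j}=w_j,\qquad\pi_{k,y_j}=\begin{cases}w_{j-k+1}-\Delta,&k\le j,\\ j\Delta,&k>j.\end{cases}$$

The means of each arm are at least $\Delta$ apart.

In period $j$, every stable matching assigns arm $k$ to $x_{j-k+1}$ for all $k\le j$. This follows by induction on $k$: once arms $1,\dots,k-1$ and their partners are removed, arm $k$ and $x_{j-k+1}$ are each other's favorites.

For $k\le j$, let $Z_{j,k}$ count the rounds of period $j$ in which $y_j$ is matched to arm $k$. These rounds are mismatched, and they are disjoint for different pairs $(j,k)$. So in the base instance,

$$D(T)\ge\sum_{k\le j\le J}\mathbb EZ_{j,k}.$$

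In alternative $(j,k)$, raise $\pi_{k,y_j}$ to $w_{j-k+1}+\Delta$. This value lies in $[1/4,3/4]$, and all gaps remain at least $\Delta$. The same induction now assigns arm $k$ to $y_j$ in period $j$. The mismatch cost is then at least $\mathbb E'[\tau-Z_{j,k}]$.

Let $B$ be the largest mismatch cost among these instances. Since $y_j$ is absent before period $j$, inequality (7) applies to the history up to the end of that period with $Z=Z_{j,k}$. For $F=\{Z_{j,k}\ge\tau/2\}$, its left side is at most $4B/\tau$.

If $B\le\sqrt\tau/8$, this gives $\mathbb EZ_{j,k}\ge\ln\tau/(44\Delta^2)$. Summing over the at least $J^2/2$ pairs gives $B\ge J^2\ln\tau/(88\Delta^2)$. ∎
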